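\documentclass[a4paper,11pt]{scrartcl}
\addtokomafont{disposition}{\rmfamily}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exmp}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{ass}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\A}{\mathsf{A}}
\renewcommand{\O}{\mathsf{O}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
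\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Stabilising Identification Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract.}
The identification functions of a statistical functional differ from each other by a matrix factor that depends on the forecast. We ask whether this factor can be chosen, without knowing the distribution, so that recursive updates are attracted to the true value. Under regularity conditions and on convex classes of distributions, the answer is yes in dimensions one and two, and no in every higher dimension. In all dimensions, however, finitely many identification functions used in turn succeed from every starting point. This gives a root-$n$ consistent recursion that stores only its current value.
\end{abstract}

\noindent\textit{MSC2020 classes:} 62L20; 62F10; 93D15

\section{Introduction and informal statement of main results}

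Let $T$ be a statistical functional, for instance a quantile or a vector of regression coefficients. A strict identification function $V(x,y)$ describes $T(F)$ as the only root of $x\mapsto\E_F V(x,Y)$. It suggests estimating $T(F)$ by correcting the current value with the latest identification error,
\begin{equation}\label{eq:RM}
X_n=X_{n-1}-\gamma_n V(X_{n-1},Y_n).
\end{equation}
This is the recursion of \citet{RM1951}, and it is also the updating step of score-driven time series models \citep{Creal2013}. For small steps $\gamma_n$ it follows the \emph{mean dynamics} $\dot x=-\E_FV(x,Y)$. Strictness makes $T(F)$ the only equilibrium, but the equilibrium may be repelling.

One is free to change $V$. \citet[Theorem 4]{DFZ2024} show that, on sufficiently rich convex classes, the identification functions for $T$ are essentially the products $h(x)V(x,y)$ with a matrix-valued $h$. They also observe that $h$ corresponds to the scaling matrix of a score-driven model. We ask whether this freedom is enough: \emph{does every identifiable functional have an identification function whose root is attracting under every distribution?} The difficulty is that $h$ depends on the forecast only, so one matrix has to serve all distributions that share a functional value.

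Throughout, $\F$ is a class of distributions on an observation domain $\O\subseteq\R^d$, the action domain $\A\subseteq\R^k$ is open and convex, and $T\colon\F\to\A$ is point-valued. For an $\F$-integrable map $V\colon\A\times\O\to\R^k$, put $\bar V(x,F)=\int V(x,y)\,\mathrm dF(y)$. The map is an \emph{identification function} for $T$ if $\bar V(T(F),F)=0$ for all $F\in\F$. It is \emph{strict} if $\bar V(\cdot,F)$ has no other zero.

\begin{definition}[Stability and cycles]
Let $V$ be an identification function such that $\bar V(\cdot,F)$ is continuously differentiable for all $F\in\F$. Write $J(F)=\D_x\bar V(T(F),F)$ for its Jacobian at the root.
\begin{enumerate}[label=(\roman*)]
\item $V$ is \emph{stable} if, for every $F\in\F$, all eigenvalues of $J(F)$ have positive real part.
\item A \emph{cycle} is a finite list of smooth maps $h_1,\dots,h_N\colon\A\to\R^{k\times k}$ such that the solutions of
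\begin{equation}\label{eq:ode}
\dot x=-h_j(x)\bar V(x,F)
\end{equation}
exist in $\A$ for all positive times, all $j$ and all $F\in\F$. Its \emph{period map} $\Phi_F\colon\A\to\A$ is obtained by following \eqref{eq:ode} for one unit of time with each of $j=1,\dots,N$ in turn.
\end{enumerate}
\end{definition}

Stability says that $T(F)$ is locally exponentially stable for the mean dynamics. A cycle uses the identification functions $h_1V,\dots,h_NV$ on a schedule fixed in advance.

Suppose that $\F$ is convex and that a compactness and non-degeneracy condition holds. Theorem~\ref{thm:single} shows that a stable identification function always exists if $k\le2$, and need not exist for any $k\ge3$. Theorem~\ref{thm:cycle} shows that for every $k$ there is a cycle with
\begin{equation}\label{eq:half}
|\Phi_F(x)-T(F)|\le\tfrac12\,|x-T(F)|
\end{equation}
for all $x\in\A$ and $F\in\F$. For non-convex classes it gives a necessary and sufficient condition for a stabilising cycle to exist. Corollary~\ref{cor} turns \eqref{eq:half} into a version of \eqref{eq:RM} with mean squared error of order $1/n$.

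The case $k=1$ is a choice of sign, known as orientation \citep{Steinwart2014}. For $k\ge2$, convergence theorems for \eqref{eq:RM} take an orientation, Lyapunov or eigenvalue condition as a hypothesis \citep{KY2003,Sharia2008}. The improvement guarantees of \citet{Gorgi2024} and \citet{dePunder2026} concern updates driven by a score, which is a gradient. Those of \citet{Creal2024} for moment conditions use a scaling that involves the true distribution. Newton-type recursions \citep{Ruppert1985} draw on estimates of the Jacobian. Here $V$ need not be a gradient or monotone, and nothing besides $T(F)$ is estimated.

The closest work on the matrix side is in control theory. \citet{Martensson1991} shows that there is a finite set of multipliers containing a stabilising one for each invertible matrix, and \citet{Gundes2008} gives necessary conditions and a sufficient condition for a common integral controller. We know of no earlier result that decides whether a convex set of invertible matrices has a common stabilising multiplier. The sources of the techniques behind Theorem~\ref{thm:cycle} are given before its statement.

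\begin{exmp}[Triangular systems and gradients]
The usual identification functions for (mean, variance) and for (quantile, Expected Shortfall) have triangular Jacobians with positive diagonal, provided in the second case that the density is continuous and positive. They are therefore stable. So is the gradient of a smooth consistent scoring function whose expected Hessian at $T(F)$ is positive definite. The question is thus invisible in the standard examples.
\end{exmp}

\begin{exmp}[Linear moment conditions]\label{ex:linear}
Let $y=(M,b)\in\R^{k\times k}\times\R^k$ and
\begin{equation}\label{eq:linear}
V(x,y)=Mx-b .
\end{equation}
If $\E_FM$ is always invertible, $V$ strictly identifies $T(F)=(\E_FM)^{-1}\E_Fb$, and $J(F)=\E_FM$. Instrumental variable regression has this form, with $M$ the outer product of instruments and regressors. In general $J(F)$ is neither symmetric nor triangular. Our counterexamples are of this type, and for $k=3$ the matrix $M$ takes only six values.
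\end{exmp}

\section{Formal statement of main results}

Let $V$ be a strict identification function for $T$. We use three assumptions.

\begin{ass}\label{a:reg}
The set $\cV=\{\bar V(\cdot,F)\mid F\in\F\}$ is a compact subset of $C^1(\A,\R^k)$, with the topology of locally uniform convergence of functions and first derivatives. The matrix $J(F)$ is invertible for every $F\in\F$.
\end{ass}

\begin{ass}\label{a:conv}
The class $\F$ is convex.
\end{ass}

\begin{ass}\label{a:mom}
The map $V$ is measurable, and $\sup_{F\in\F}\sup_{x\in B}\int|V(x,y)|^2\,\mathrm dF(y)<\infty$ for every compact $B\subset\A$.
\end{ass}

Compactness holds for the mixtures of finitely many distributions with $\bar V(\cdot,F)\in C^1$, where $V$ itself may be discontinuous. It also holds for all distributions on a compact $\O$ if $V$ and $\D_xV$ are jointly continuous. Invertibility of $J(F)$ is the usual rank condition of Z-estimation. Assumption~\ref{a:mom} is needed only in Corollary~\ref{cor}.

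Under Assumption~\ref{a:reg}, we write $T(v)$ for the zero of $v\in\cV$ and $J(v)$ for the Jacobian there, and we index period maps by $v$. By the implicit function theorem and uniqueness of the zero, $T(v)$ and $J(v)$ are continuous in $v$. Hence the sets
\[
K=T(\F),\qquad \Gamma=\{(T(F),J(F))\mid F\in\F\},\qquad \cJ_x=\{J(F)\mid T(F)=x\}
\]
are compact. Under Assumption~\ref{a:conv}, the set $\cV$, the level sets of $T$ and the sets $\cJ_x$ are convex. We shall use the following separation fact.

\begin{enumerate}[label=(S)]
\item Let $U\subseteq\R^k$ be open and $E$ a Euclidean space. Let $G\subseteq U\times E$ be such that $G\cap(B\times E)$ is compact for all compact $B\subset U$. If $0\notin\conv\{e\mid(x,e)\in G\}$ for each $x\in U$, then there is a smooth $a\colon U\to E$ with $\langle a(x),e\rangle>0$ for all $(x,e)\in G$.
\end{enumerate}
Indeed, a vector that separates strictly at $x$ does so near $x$, and these local choices can be combined by a partition of unity.

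\begin{theorem}\label{thm:single}
\begin{enumerate}[label=\normalfont(\roman*)]
\item Let $k\le2$ and let Assumptions~\ref{a:reg} and~\ref{a:conv} hold. Then there is a smooth map $h$ from $\A$ to the orthogonal matrices such that $hV$ is a stable strict identification function for $T$.
\item For every $k\ge3$ there are a finite set $\O$ and a functional $T\colon\F\to\R^k$ on the class of all distributions on $\O$ with the following properties. The function \eqref{eq:linear} strictly identifies $T$ and Assumptions~\ref{a:reg}--\ref{a:mom} hold, but no identification function for $T$ is stable. Moreover, for every strict identification function that is $C^1$ in $x$, there is an $F\in\F$ whose Jacobian has an eigenvalue with negative real part.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Since $\cV$ is connected, $\det J(v)$ has constant sign. We make it positive by changing the sign of one component of $V$ if necessary. This settles $k=1$.

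For $k=2$, identify $\R^2$ with $\mathbb C$ and write $Jz=\alpha(J)z+\beta(J)\bar z$. Then $\alpha$ is real-linear in $J$, and
\[
\tr J=2\operatorname{Re}\alpha(J),\qquad \det J=|\alpha(J)|^2-|\beta(J)|^2 .
\]
So the convex set $\alpha(\cJ_x)$ does not contain $0$. By (S) there is a smooth $\zeta\colon\A\to\mathbb C$ with $\operatorname{Re}(\zeta(x)\alpha(J))>0$ on $\Gamma$.

The function $\zeta\circ T$ has no zero on the convex set $\cV$, so it has a continuous argument. This argument is constant on each level set of $T$, because level sets are connected. As $T\colon\cV\to K$ is a quotient map, $\zeta$ has a continuous argument on $K$. Approximate it by a polynomial $\theta$, and let $h(x)$ be the rotation through $\theta(x)$. For a close enough approximation, $h(x)J$ has positive trace and determinant on $\Gamma$. This proves (i), since the Jacobian of $hV$ at the root is $h(T(F))J(F)$.

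\medskip
(ii) \emph{Step 1: Reduction to matrices.} It suffices to find $J_1,\dots,J_m\in\R^{k\times k}$ such that
\begin{enumerate}[label=(P\arabic*)]
\item every convex combination of the $J_i$ is invertible;
\item for every invertible $h$, some $hJ_i$ has an eigenvalue with negative real part.
\end{enumerate}
Given these, take $\O=\{J_1,\dots,J_m\}\times\{\pm e_1,\dots,\pm e_k\}$, with $V$ and $T$ as in Example~\ref{ex:linear}. By (P1), $V$ is strict and all three assumptions hold.

Let $V'$ be an identification function for $T$ that is $C^1$ in $x$. We first derive the case of Osband's principle that we need. Every $x$ near $0$ equals $T(G)$ for some $G$ with full support. If a signed measure $\mu$ on $\O$ annihilates $V(x,\cdot)$, then for small $\eps$ the measure $G+\eps\mu$ is a positive multiple of a distribution with functional value $x$. Hence $\mu$ annihilates $V'(x,\cdot)$ too. It follows that $V'(x,\cdot)=h(x)V(x,\cdot)$ for some matrix $h(x)$. The map $h$ is $C^1$ near $0$, because
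\[
2h(x)e_l=V'(x,(J_1,-e_l))-V'(x,(J_1,e_l)).
\]

Let $F_i$ be uniform on $\{J_i\}\times\{\pm e_1,\dots,\pm e_k\}$. Then $T(F_i)=0$, and the Jacobian of $V'$ under $F_i$ is $h(0)J_i$. If $h(0)$ is invertible, (P2) applies. If it is singular, $V'$ is not stable. In that case $V'$ is not strict either, as one sees from an $F$ for which $\E_Fb$ is a non-zero element of $\ker h(0)$.

\medskip
\emph{Step 2: A criterion for} (P1). Suppose that the $J_i=J_i(\omega)$ are polynomials in a real parameter $\omega$, that $J_i(-\omega)=J_i(\omega)^\top$, and that $J_i(0)$ is positive semi-definite. For $\lambda$ in the unit simplex, $\Delta(\lambda,\omega)=\det\sum_i\lambda_iJ_i(\omega)$ is even in $\omega$. Therefore
\[
\Delta(\lambda,\omega)=\Delta(\lambda,0)+\omega^2q(\lambda,\omega)
\]
with $q$ a polynomial and $\Delta(\lambda,0)\ge0$. Then (P1) holds for all small $\omega>0$ provided that
\begin{equation}\label{eq:crit}
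\Delta(\lambda,0)=0\quad\Longrightarrow\quad q(\lambda,0)>0 .
\end{equation}
Indeed, for small $\omega$ the function $q(\cdot,\omega)$ is positive on a fixed neighbourhood of the zero set of $\Delta(\cdot,0)$. Outside that neighbourhood, $\Delta(\cdot,0)$ is bounded away from zero.

\medskip
\emph{Step 3: The case $k=3$.} Let
\[
u_1=\begin{pmatrix}1\\0\\0\end{pmatrix},\quad
S_1=\begin{pmatrix}2&0&0\\0&-1&3\\0&3&-1\end{pmatrix},\qquad
u_4=\begin{pmatrix}-3\\1\\1\end{pmatrix},\quad
S_4=\begin{pmatrix}4&-1&-1\\-1&-2&-1\\-1&-1&-2\end{pmatrix}.
\]
For $l=2,3$, obtain $(u_l,S_l)$ from $(u_1,S_1)$, and $(u_{3+l},S_{3+l})$ from $(u_4,S_4)$, by exchanging coordinates $1$ and $l$. Then $\sum_{i=1}^6u_i=0$ and $\sum_{i=1}^6S_i=0$. Any three of the $u_i$ are linearly independent, their determinant being $1$, $3$, $4$, $8$ or $16$ in absolute value.

Consider the cubic forms $c_{ij}(s,t)=(su_i+tu_j)^\top(sS_i+tS_j)(su_i+tu_j)$ for $i\ne j$. Up to permutations of the coordinates there are four unordered pairs $\{i,j\}$, and
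\begin{alignat*}{2}
c_{12}&=2s^3-s^2t-st^2+2t^3&&=(s+t)\big(2(s-t)^2+st\big),\\
c_{45}&=42s^3-34s^2t-34st^2+42t^3&&=(s+t)\big(42(s-t)^2+8st\big),\\
c_{14}&=2s^3-8s^2t-6st^2+42t^3&&=2(s-3t)^2(s+2t)+6t^3,\\
c_{15}&=2s^3+2s^2t-26st^2+42t^3&&=2(s-2t)^2(s+5t)+6st^2+2t^3 .
\end{alignat*}
So every $c_{ij}$ is positive on $[0,\infty)^2\setminus\{0\}$.

Write $[u]$ for the skew-symmetric matrix of $z\mapsto u\times z$. For symmetric $S$ one has $\det([u]+S)=u^\top Su+\det S$. Define
\[
A_i=[u_i]+\omega S_i,\qquad d_i=\det A_i=\omega a_i+O(\omega^3),\qquad J_i=\adj A_i,
\]
where $a_i=u_i^\top S_iu_i\in\{2,42\}$ and $\adj$ denotes the adjugate. For small $\omega>0$ we have $d_i>0$ and $J_i=d_iA_i^{-1}$, so that
\begin{equation}\label{eq:cancel}
\sum_{i=1}^6d_iJ_i^{-1}=\sum_{i=1}^6A_i=0 .
\end{equation}
For invertible $h$ this gives $\sum_id_i\tr\big((hJ_i)^{-1}\big)=0$. An invertible real $3\times3$ matrix has a non-zero real eigenvalue. If none of its eigenvalues has negative real part, its inverse therefore has positive trace. This proves (P2).

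For (P1) we apply Step 2. We have $J_i(-\omega)=\adj(-A_i^\top)=J_i(\omega)^\top$ and $J_i(0)=u_iu_i^\top$. By linear independence, $\Delta(\lambda,0)$ vanishes only if $\lambda$ is supported on at most two indices $i,j$. For such $\lambda$,
\[
\lambda_iJ_i+\lambda_jJ_j=A_i^{-1}\big(\lambda_jd_jA_i+\lambda_id_iA_j\big)A_j^{-1}.
\]
Since $\det(sA_i+tA_j)=\omega c_{ij}(s,t)+\omega^3\det(sS_i+tS_j)$, taking determinants yields
\[
\Delta(\lambda,\omega)=\omega^2\,\frac{c_{ij}(\lambda_ja_j,\lambda_ia_i)}{a_ia_j}+O(\omega^4).
\]
Thus \eqref{eq:crit} holds.

\medskip
\emph{Step 4: The case $k\ge4$.} For orthonormal $u,w\in\R^k$ and $c\in\R$, put $Q=uu^\top+ww^\top$, $W=uw^\top-wu^\top$ and
\begin{equation}\label{eq:planes}
J=I-Q+\omega W+\omega^2cQ .
\end{equation}
From $W^2=-Q$ and $QW=WQ=W$ we get
\[
\det J=\omega^2(1+\omega^2c^2),\qquad J^{-1}=I-Q+\frac{cQ-W/\omega}{1+\omega^2c^2}.
\]
Let $\sigma_\omega$ be the linear automorphism of $\R^{k\times k}$ that fixes symmetric matrices and multiplies skew-symmetric ones by $\omega$. As $\omega\downarrow0$, $\sigma_\omega(J^{-1})$ tends to $H=I+(c-1)Q-W$.

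Suppose that a matrix $g$ satisfies $\tr(gH)\ge0$ for all $u,w,c$. As $c$ is arbitrary, $\tr(gQ)=0$ for all $Q$. So any two eigenvalues of the symmetric part of $g$ sum to zero, and this part vanishes. Exchanging $u$ and $w$ now gives $\tr(gW)=0$ for all $W$, whence $g=0$.

Consequently $0$ is interior to the convex hull of finitely many such matrices $H_1,\dots,H_m$. This persists under small perturbations. Since $k\ge4$, we may therefore assume that the planes spanned by the pairs $(u_i,w_i)$ meet pairwise only in $0$. Define $J_1,\dots,J_m$ by \eqref{eq:planes}.

For small $\omega>0$, the point $0$ is interior to the convex hull of the $\sigma_\omega(J_i^{-1})$, and hence to that of the $J_i^{-1}$. For invertible $h$, some $\tr(J_i^{-1}h^{-1})$ is then negative, which gives (P2). The kernel of $J_i(0)$ is the $i$th plane, so $\Delta(\lambda,0)$ vanishes only at the vertices of the simplex. There $q(\lambda,0)=1$, and Step 2 gives (P1).
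\end{proof}

The obstruction \eqref{eq:cancel} lies in the convex hull of the inverse Jacobians. For cycles, only the convex hull of the Jacobians themselves matters.

The proof uses Lie brackets together with polynomial approximation, a method from ensemble control \citep{LK2009,ABS2016,ZL2021}. The role of the trace is familiar from stabilisation by vibration or noise \citep{Meerkov1980,ACW1983}, and identities like \eqref{eq:bracket} below appear in the study of Lie algebras of vector fields \citep{KK2008}. Brackets also underlie extremum seeking \citep{Duerr2013}, where an objective function can be measured. In our setting no objective is given, the target is unknown, and every available vector field is linear in $\bar V$ and vanishes at the target.

\begin{theorem}\label{thm:cycle}
Under Assumption~\ref{a:reg}, the following statements are equivalent.
\begin{enumerate}[label=\normalfont(\alph*)]
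\item $0\notin\conv\cJ_x$ for every $x\in K$.
\item There is a cycle such that $\D\Phi_F(T(F))$ has spectral radius less than one for all $F\in\F$.
\item For every compact $B\subset\A$ there is a cycle satisfying \eqref{eq:half} for all $x\in B$ and $F\in\F$.
\end{enumerate}
If Assumption~\ref{a:conv} holds as well, these statements are true, and there is one cycle satisfying \eqref{eq:half} for all $x\in\A$ and $F\in\F$. It can be chosen so that every sufficiently large compact convex subset of $\A$ is forward invariant under all the equations \eqref{eq:ode}.
\end{theorem}

\begin{proof}
Every period map fixes $x=T(F)$. With $J=J(F)$, its derivative there is
\begin{equation}\label{eq:mono}
\D\Phi_F(x)=e^{-h_N(x)J}\cdots e^{-h_1(x)J}.
\end{equation}
Taking for $B$ a neighbourhood of $K$ shows that (c) implies (b). Under (b), the determinant of \eqref{eq:mono} is less than one. So the linear form $J\mapsto\tr\big(\sum_jh_j(x)J\big)$ is positive on $\cJ_x$, which gives (a). Steps 1--4 prove that (a) implies (c), using only compactly supported $h_j$. Step 5 treats convex classes.

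\medskip
\emph{Step 1: There is a cycle for which \eqref{eq:mono} has norm at most $1/4$ on $\Gamma$.}
In the Banach algebra $C(\Gamma,\R^{k\times k})$, let $\mathcal G$ be the closure of the set of products \eqref{eq:mono}, and let
\[
\fL=\{L\mid e^{tL}\in\mathcal G\text{ for all }t\in\R\}.
\]
The set $\mathcal G$ is closed under multiplication. By the product formulas
\[
(e^{L/n}e^{L'/n})^n\to e^{L+L'},\qquad (e^{L/n}e^{L'/n}e^{-L/n}e^{-L'/n})^{n^2}\to e^{[L,L']},
\]
$\fL$ is a closed Lie algebra. It contains $h(x)J$ for every smooth $h$. As $J$ is invertible, the values of $\fL$ at any point of $\Gamma$ fill $\R^{k\times k}$.

We claim that $\fL$ contains every continuous function with values in the traceless matrices $\mathfrak{sl}_k$. Assume $k\ge2$, since otherwise there is nothing to prove. For $1\le l\le k$, let $\mathfrak I_l$ consist of the traceless $L$ such that $\phi(x,Je_l)L\in\fL$ for all real polynomials $\phi$. This is an ideal of $\fL$.

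The functions $R_i=e_le_i^\top J$ belong to $\fL$ and satisfy $R_iR_j=J_{il}R_j$. For $Z=[R_i,R_j]=J_{il}R_j-J_{jl}R_i$ we obtain $R_nZ=J_{nl}Z$ and $ZR_n=0$. Hence
\[
f(x)Z=[f(x)R_i,R_j],\qquad [R_n,\phi Z]=J_{nl}\,\phi Z
\]
for polynomials $f$ and scalar functions $\phi$. By induction on the degree, $Z\in\mathfrak I_l$. At any given point of $\Gamma$ we have $Z\ne0$ if we choose $i$ with $J_{il}\ne0$ and $j\ne i$. So the values of $\mathfrak I_l$ at that point form a non-zero ideal of the simple Lie algebra $\mathfrak{sl}_k$, and they fill it.

Now let $L=[L_1,[L_2,\dots,[L_{k-1},L_k]\dots]]$ with $L_l\in\mathfrak I_l$. Every monomial in $(x,J)$ factors as $\prod_l\phi_l(x,Je_l)$. Thus $\phi L\in\fL$ for all polynomials $\phi$, and by closedness for all $\phi\in C(\Gamma)$. Since $[\mathfrak{sl}_k,\mathfrak{sl}_k]=\mathfrak{sl}_k$, finitely many such $L$ form a basis of $\mathfrak{sl}_k$ near any given point of $\Gamma$. A partition of unity proves the claim.

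By (a) and (S), there is a smooth $h_0$ such that $\ell=\tr(h_0(x)J)$ is positive on $\Gamma$. Subtracting the traceless part of $h_0(x)J$ shows that $\ell I\in\fL$. Hence $e^{-t\ell}I\in\mathcal G$ for all $t$, and a large $t$ completes this step.

\medskip
\emph{Step 2: Cycles can imitate fields that are non-linear in $v$.}
Fix an open set $U$ with compact closure $\bar U\subset\A$. Consider the period maps $(v,x)\mapsto\Phi_v(x)$ of cycles supported in $U$, and let $\mathcal S$ be their closure under uniform convergence on $\cV\times\bar U$. The elements of $\mathcal S$ are uniformly continuous, so $\mathcal S$ is closed under composition in $x$.

We consider families of vector fields $P=g(x,v(x))$, indexed by $v\in\cV$, where $g$ is smooth and vanishes for $x$ outside a compact subset of $U$. Each such family is compact in $C^1$. Call $P$ \emph{attainable} if its flow $\exp(tP)$ belongs to $\mathcal S$ for all $t\in\R$. All error terms below are uniform in $(v,x)$.

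The family $P$ is attainable if there are $\Psi^s\in\mathcal S$ with
\begin{equation}\label{eq:tangent}
\Psi^s(x)=x+sP(x)+o(|s|)\qquad(s\to0).
\end{equation}
Indeed, $\Psi^{t/n}$ then differs from $\exp(tP/n)$ by $o(1/n)$. The latter map has Lipschitz constant at most $e^{C|t|/n}$, so the $n$-fold compositions differ by $o(1)$. In particular, the attainable families form a vector space.

Equicontinuity of $\D P$ gives $\exp(\eps P)(x)=x+\eps P(x)+\frac12\eps^2\D P(x)P(x)+o(\eps^2)$. For two families $P,Q$ it follows that
\begin{equation}\label{eq:comm}
\exp(-\eps Q)\circ\exp(-\eps P)\circ\exp(\eps Q)\circ\exp(\eps P)(x)=x+\eps^2[P,Q](x)+o(\eps^2),
\end{equation}
where $[P,Q]=(\D Q)P-(\D P)Q$. This bracket contains derivatives of $v$. They cancel in the combination
\begin{equation}\label{eq:bracket}
[P,x_lQ]+[Q,x_lP]=P_lQ+Q_lP,
\end{equation}
in which the subscript $l$ denotes the $l$th component.

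We show by induction that $f(x)p(v(x))e_l$ is attainable for all $f\in C_c^\infty(U)$ and all monomials $p$ of positive degree. In degree one, the field has the form $h(x)v(x)$. For the induction step take
\[
P=f\,p(v)\,e_l,\qquad Q=\kappa\,v_j\,e_l,
\]
where $\kappa\in C_c^\infty(U)$ equals one on the support of $f$. The families $P$, $Q$, $x_lP$ and $x_lQ$ are attainable, and \eqref{eq:bracket} equals $2f\,p(v)\,v_j\,e_l$. Composing two commutators \eqref{eq:comm} gives \eqref{eq:tangent} for this field with $s=\eps^2$. Replacing $f$ by $-f$ covers $s<0$ and completes the induction.

Finally, let $\xi\in C_c^\infty(U,\R^k)$ and let $\chi\colon\R^k\to\R$ be smooth with $\chi(0)=0$. On compact sets, $\chi$ is a uniform limit of polynomials without constant term. The corresponding flows converge uniformly by Gronwall's inequality, applied with the Lipschitz constant of the limiting field. Hence $\chi(v(x))\xi(x)$ is attainable.

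\medskip
\emph{Step 3: For compact $B\subset\A$ and $r>0$, there is a cycle with $|\Phi_v(x)-T(v)|\le r$ on $\cV\times B$.}
The idea is to pull $x$ towards each point of a grid in turn, and to freeze it once $|v(x)|$ is small.

Enlarge $B$ so that it is convex and contains $K$. Let $C$ bound $\|\D v\|$ on $B$ for all $v$. Choose $\delta>0$ such that $x\in B$ and $|v(x)|\le2\delta$ imply
\begin{equation}\label{eq:near}
|x-T(v)|\le r/2,\qquad \big|\D v(x)(x-T(v))-v(x)\big|\le\tfrac12|v(x)| .
\end{equation}
This is possible for two reasons. By compactness and strictness, $v(x)\to0$ forces $x-T(v)\to0$ uniformly. Moreover, both $v(x)$ and $\D v(x)(x-T(v))$ equal $J(v)(x-T(v))+o(|x-T(v)|)$ uniformly, and $J(v)^{-1}$ is bounded.

Let $z_1,\dots,z_m\in K$ be a $\delta/(4C)$-net of $K$, and choose $\delta=\delta_0<\delta_1<\dots<\delta_m=2\delta$. Let $\chi_i\colon\R^k\to[0,1]$ be smooth, with $\chi_i(w)=0$ for $|w|\le\delta_{i-1}$ and $\chi_i(w)=1$ for $|w|\ge\delta_i$. For $i=1,\dots,m$ in turn, follow
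\begin{equation}\label{eq:pull}
\dot x=\chi_i(v(x))\,(z_i-x)
\end{equation}
for a time $\tau$ with $Ce^{-\tau}\diam B\le\delta/2$. Solutions starting in $B$ stay in $B$.

Fix $v$ and choose $i$ with $|z_i-T(v)|\le\delta/(4C)$, so that $|v(z_i)|\le\delta/4$. During stage $i$ the solution meets the set $\{|v|\le\delta_i\}$. Otherwise $\chi_i=1$ throughout the stage, which would then end at a point with $|v|\le3\delta/4$, a contradiction. The solution cannot leave this set during stage $i$: where $|v(x)|=\delta_i$, the second inequality in \eqref{eq:near} gives
\[
\frac12\frac{\mathrm d}{\mathrm dt}|v(x)|^2=v(x)^\top\D v(x)(z_i-x)\le-\frac{\delta_i^2}{2}+\frac{\delta_i\delta}{4}<0 .
\]
All later stages vanish on this set. By \eqref{eq:near}, the final point is within $r/2$ of $T(v)$.

Choose $U\supset B$ and cut off $z_i-x$ outside $B$. By Step 2, the composition of the flows \eqref{eq:pull} can be approximated within $r/2$ on $\cV\times B$ by the period map of a cycle.

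\medskip
\emph{Step 4: Proof of} (c).
Let $\Lambda_v$ be the period map from Step 1. Its derivative is continuous in $(v,x)$. Hence there is an $r>0$ such that $|x-T(v)|\le r$ implies $x\in\A$ and $|\Lambda_v(x)-T(v)|\le\frac12|x-T(v)|$. Let $\Psi_v$ be the period map from Step 3 for this $r$. It fixes $T(v)$ and has a Lipschitz constant $C'$ independent of $v$. Therefore
\begin{equation}\label{eq:any}
|\Lambda_v^n\circ\Psi_v(x)-T(v)|\le2^{-n}C'\,|x-T(v)|\qquad(x\in B,\ v\in\cV),
\end{equation}
and a large $n$ gives (c).

\medskip
\emph{Step 5: Convex classes.}
Under Assumption~\ref{a:conv}, $\cJ_x$ is a convex set of invertible matrices, so (a) holds. It remains to bring all of $\A$ into a compact set.

After a translation, $0\in K$. Let $B_0\subset\A$ be a compact convex neighbourhood of $K$ with Minkowski gauge $\nu$. Choose $\beta>1$ such that $B=\beta B_0\subset\A$. For $x\notin K$, the set $\{v(x)\mid v\in\cV\}$ is convex and does not contain $0$. Apply (S) on $\A\setminus K$, and multiply the resulting map by a suitable smooth non-negative function. We obtain a smooth $a\colon\A\to\R^k$ such that, for all $v\in\cV$,
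\[
a=0\ \text{ on }B_0,\qquad a^\top v\ge0\ \text{ on }\A,\qquad a^\top v\ge\nu\ \text{ on }\A\setminus B .
\]

Put $h_1(x)=x\,a(x)^\top$. Solutions of \eqref{eq:ode} with $j=1$ move along rays towards $0$, so they exist for all positive times. While $\nu>\beta$ they satisfy $\dot\nu\le-\nu^2$, and hence they lie in $B$ at time one. The time-one map is also the identity on the neighbourhood $B_0$ of $K$. It therefore increases $|x-T(v)|$ by at most a constant factor.

Following $h_1$ by the cycle in \eqref{eq:any}, with $n$ large, gives \eqref{eq:half} on $\A$. Every compact convex subset of $\A$ containing $K$ and the supports of $h_2,\dots,h_N$ is forward invariant.
\end{proof}

To pass to data, take the cycle from the last part of Theorem~\ref{thm:cycle} and a forward invariant compact convex set $B\supseteq K$, with Euclidean projection $\Pi_B$. Split the observations into consecutive rounds $m=0,1,2,\dots$ of length $N2^m$. In round $m$, set $\gamma_n=2^{-m}$ and let $j_n$ take the values $1,\dots,N$ in turn, each for $2^m$ steps. Define
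\[
X_n=\Pi_B\big(X_{n-1}-\gamma_n\,h_{j_n}(X_{n-1})V(X_{n-1},Y_n)\big).
\]

\begin{corollary}\label{cor}
Let Assumptions~\ref{a:reg}--\ref{a:mom} hold, let $Y_1,Y_2,\dots$ be independent with distribution $F\in\F$, and fix $X_0\in B$. Then $X_n\to T(F)$ almost surely, and $\E|X_n-T(F)|^2\le C/n$ with $C$ independent of $n$, $F$ and $X_0$.
\end{corollary}

\begin{proof}
All constants below are independent of $m$, $F$ and $X_0$. Fix a round $m$ and put $\gamma=2^{-m}$. Start the mean dynamics of the cycle at the iterate with which the round begins. Let $\eta_l$ be the distance between this solution at time $l\gamma$ and the iterate after $l$ steps of the round.

The fields in \eqref{eq:ode} are uniformly bounded and Lipschitz on $B$. The solution stays in $B$, and $\Pi_B$ is non-expansive. The noise is conditionally centred with bounded variance. Hence
\[
\E[\eta_{l+1}^2\mid\text{past}]\le\big((1+C_1\gamma)\eta_l+C_1\gamma^2\big)^2+C_1\gamma^2\le(1+C_2\gamma)\eta_l^2+C_2\gamma^2 .
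\]
So $(1+C_2\gamma)^{-l}\eta_l^2+C_2\gamma^2(N/\gamma-l)$, for $0\le l\le N/\gamma$, is a non-negative supermartingale starting at $C_2N\gamma$. It follows that
\begin{equation}\label{eq:err}
\E\eta_l^2\le C_32^{-m},\qquad \mathbb P\big(\max\nolimits_l\eta_l>\eps\big)\le C_32^{-m}/\eps^2 .
\end{equation}

Let $r_m$ be the distance to $T(F)$ at the start of round $m$. By \eqref{eq:half}, $r_{m+1}\le r_m/2+\eta_{N/\gamma}$. Within the round, the distance is at most $C_4r_m+\eta_l$. As $1/2<2^{-1/2}$, the first bound in \eqref{eq:err} and Minkowski's inequality give $\E r_m^2=O(2^{-m})$. The rate follows since $n<N2^{m+1}$ in round $m$. The second bound and the Borel--Cantelli lemma give almost sure convergence.
\end{proof}

\begin{rem}
One could ask for more than stability, namely for the orientation $(x-T(F))^\top\bar V(x,F)>0$ for $x\ne T(F)$. This already fails for $k=2$. In Step 1 of the proof of Theorem~\ref{thm:single}(ii), take the matrices $\left(\begin{smallmatrix}a&b\\-c&d\end{smallmatrix}\right)$ with $a,b,c,d\in\{1,L\}$, which satisfy (P1). An oriented $C^1$ identification function would give an invertible $h$ with $u^\top hJ_iu\ge0$ for all $u$ and $i$.

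Suppose that this is possible for arbitrarily large $L$. Normalising and passing to a limit gives an $h\ne0$ with the same property for the four matrices $e_1e_1^\top$, $e_1e_2^\top$, $-e_2e_1^\top$ and $e_2e_2^\top$. Each column of $h$ is then a multiple of both $e_1$ and $e_2$, a contradiction.
\end{rem}

\begin{rem}
Convexity cannot simply be dropped. If $k=1$ and two distributions in Example~\ref{ex:linear} have $\E b=0$ and $\E M=\pm1$, then (a) fails and no cycle satisfies (b). On the other hand, (a) does not even require the determinant of the Jacobian to keep its sign. The matrices $I$ and $\operatorname{diag}(2,-1)$ have no common stabilising multiplier, but their convex hull avoids $0$, so a cycle stabilises both.
\end{rem}

\begin{rem}
Theorem~\ref{thm:cycle} is an existence result. The cycle depends on the class $\F$, its members $h_jV$ need not be strict, and we give no bound on its length or on the constant in Corollary~\ref{cor}. Theorem~\ref{thm:single}(i) is local. We do not know whether, for $k=2$, a single identification function can always be made globally attracting.
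\end{rem}

\end{document}
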